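# One Head Short: Patch Locking in Attention-Based Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patch attention with $m$ heads and fixed attention weights forecasts through a coefficient matrix of rank at most $m$. The relative error caused by too few heads is known to persist at long horizons, but its reported values are small. We ask how much forecast accuracy a missing head can cost, and show that it can cost all of it. For every $m$ there are state-space models whose optimal coefficient matrix is nearly rank one, yet at every intermediate patch length $m$ heads explain almost none of the target variance and $m+1$ heads explain almost all of it. We call this effect patch locking and determine its exact order. Suppose the noise spectrum vanishes like $|\omega|^{2\kappa}$. Apart from one borderline value of $\kappa$, intermediate patches of length $p$ in a window of length $L$ are asymptotically lossless exactly when $p=o(L^{2(m-\kappa)})$. Balanced patches therefore require $\kappa<m-1/4$. Overlapping the patches shifts this threshold exactly as adding heads does.

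## 1 INTRODUCTION

Patch-based forecasters cut a history of length $L$ into $N=L/p$ patches and apply one linear map to all of them (Nie et al., 2023). Chen, Chen and Wang (2026) showed that, with fixed attention weights, $m$ heads express exactly the linear forecasts whose $N\times p$ coefficient matrix has rank at most $m$. They proved that the relative error of this restriction can converge to a positive *filtering floor* as the horizon grows. They also derived a criterion that favors $p\approx\sqrt L$ when approximation errors are comparable.

That analysis does not determine how large the floor can be in terms of forecast accuracy. Its main diagnostic is a ratio of singular values, at most $0.038$ in the reported long-horizon examples. This raises a basic question: if the optimal coefficient matrix is nearly rank one, is one head nearly optimal?

We show that it need not be, and that no fixed number of heads is safe. The mechanism is visible for a persistent level observed in differenced white noise, as with the growth rate of a trend-stationary series. The noise variance of a forecast is then the sum of squared *differences* of its weights, and the best weights form a smooth parabola. One head must repeat a single shape in every patch. A flat shape produces a staircase, whose jumps inflate the variance by a factor of order $p$. A tapered shape produces a ripple, which inflates it by a factor of order $N^2$.

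The main difficulty is to rule out all other shapes, since the $m$ within-patch patterns may be tuned to $L$, $p$ and the target. We prove that any $m$ patterns can pass at most $m$ narrow bands of low frequencies without also admitting high-frequency noise. A finite window cannot concentrate its weights on so few bands.

Our contributions are **(i)** matching upper and lower bounds on the efficiency of $m$ heads, **(ii)** state-space models in which one missing head removes all forecast skill, **(iii)** the resulting thresholds for balanced and overlapping patches, and **(iv)** a seasonal example of the opposite kind, where the singular-value floor is maximal and the forecast loss is only $O(1/L)$.

**Related work.** Efficient estimation of a mean under a spectral zero goes back to Vitale (1973) and Adenstedt (1974), and is surveyed by Ginovyan (2026). That literature compares the optimum with particular estimators, such as the sample mean (Samarov and Taqqu, 1988). Our lower bound covers every estimator built on a shared patch encoding of given width. The split into a base frequency and its aliases, and the use of B-splines, come from the approximation theory of shift-invariant spaces (de Boor et al., 1994; Holtz and Ron, 2005). There, a generator's support is known to limit its approximation order (Blu et al., 2001). We need a discrete bound that is uniform over all local spaces and sharp in both $N$ and $p$. The word "locking" is borrowed from finite elements (Babuška and Suri, 1992). The seasonal example uses the inequality of Welch (1974) and resembles superposition in neural networks (Elhage et al., 2022).

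## 2 PATCH ATTENTION IN THE PREDICTION NORM

We use the setting of Chen et al. (2026). A centered stationary series is forecast at horizon $H\ge1$ by $b^\top x_t$, where $x_t=(X_t,\dots,X_{t-L+1})^\top$ has covariance $\Gamma\succ0$. For $L=Np$, reshape $b$ into the matrix $B_p[j,s]=b_{jp+s}$, with $0\le j<N$ and $0\le s<p$. The forecasts available to $m$ heads are

$$\mathcal M_m(p)=\{b\in\mathbb R^L:\operatorname{rank}B_p\le m\}.$$

Let $b^\circ$ be the best unrestricted coefficient vector, with reshape $B_p^\circ$ and mean squared error $R_0$. The smallest risk attainable with $m$ heads is $R_0+A_m(p)$, where

$$A_m(p)=\min_{b\in\mathcal M_m(p)}\|b-b^\circ\|_\Gamma^2,\qquad \|b\|_\Gamma^2=b^\top\Gamma b.$$

The ratio $A_m(p)/\|b^\circ\|_\Gamma^2$ is the share of predictable variance that is lost. It is zero at $p=1$ and at $p=L$.

Chen et al. bound $A_m(p)$ above and below by the singular-value tail $\sum_{k>m}\sigma_k(B_p^\circ)^2$ times the extreme eigenvalues of $\Gamma$. We study spectra with a deep valley or a sharp peak, for which these two bounds are far apart.

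A *stable state-space model* means $S_{t+1}=AS_t+\eta_{t+1}$ and $X_t=CS_t+\varepsilon_t$, with independent noises, spectral radius of $A$ below one, and positive measurement variance.

## 3 APPROXIMATION LOSS UNDER A SPECTRAL ZERO

### 3.1 A Persistent Level and Its Long-Horizon Floor

Let $X_t=\mu+U_t$, where $\mu$ is a centered random level with variance $\tau^2>0$. The noise $U$ is independent of $\mu$ and has spectral density

$$f(\omega)=|1-e^{i\omega}|^{2\kappa}g(\omega),\qquad\kappa\ge0,\tag{1}$$

with $g$ continuous and positive. Differencing a short-memory series $k$ times gives $\kappa=k$. Write

$$\hat b(\omega)=\sum_\ell b_\ell e^{-i\ell\omega},\qquad \|b\|_f^2=\operatorname{Var}\Big(\sum_\ell b_\ell U_{t-\ell}\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat b|^2f\,d\omega .$$

Let $V(L)$ be the minimum of $\|b\|_f^2$ over $b\in\mathbb R^L$ with $\sum_\ell b_\ell=1$. Let $V_m(p)$ be the same minimum over $\mathcal M_m(p)$. The *efficiency* of $m$ heads is

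$$\operatorname{eff}_m(p)=V(L)/V_m(p)\in(0,1].$$

Efficiency determines the floor. As $H\to\infty$, every entry of $\operatorname{Cov}(x_t,X_{t+H})$ tends to $\tau^2$. Since $\mathcal M_m(p)$ is closed under scaling, the variance that $m$ heads explain tends to $\tau^4/\{\tau^2+V_m(p)\}$. With the signal-to-noise ratio $\nu=\tau^2/V(L)$, this gives

$$\lim_{H\to\infty}\frac{A_m(p)}{\|b^\circ\|_\Gamma^2}=\frac{1-\operatorname{eff}_m(p)}{1+\nu\operatorname{eff}_m(p)}.\tag{2}$$

The effect is already large at ordinary window lengths.

**Proposition 1 (One head, one difference).** *If $U$ is differenced white noise, then*

$$\operatorname{eff}_1(p)\le\frac{(p-1)(p-2)+p(N+1)(N+2)}{(L+1)(L+2)}.$$

Take $L=144$ and $p=12$, one of the configurations simulated by Chen et al. The long-horizon optimal weights are proportional to $(\ell+1)(L-\ell)$. Replacing each row by its mean gives a rank-one matrix that keeps $99.4\%$ of their squared Frobenius norm. Nevertheless $\operatorname{eff}_1(12)<0.109$. For $\nu\le1$, the best one-head forecast loses more than $80\%$ of the predictable variance.

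### 3.2 The Locking Law

Define

$$\Lambda=\min\big\{pL^{2(\kappa-m)},\ N^{2(\kappa-m+1)}\big\}.$$

The first term is the cost of a spline with knots at the patch boundaries, which generalizes the staircase. The second is the cost of a smooth ripple.

**Theorem 2 (Patch locking).** *Fix $m\ge1$ and a density (1) with $\kappa\ne m-\frac12$. There are positive constants $c,C,n_0$ such that, for all $N,p\ge n_0$,*

$$c(1+\Lambda)\le\frac1{\operatorname{eff}_m(p)}\le C(1+\Lambda).$$

*Along any sequence with $N\to\infty$ and $p\ge n_0$,*

$$\operatorname{eff}_m(p)\to1\iff pL^{2(\kappa-m)}\to0,$$

$$\operatorname{eff}_m(p)\to0\iff pL^{2(\kappa-m)}\to\infty.$$

In this model, the order of the spectral zero decides how many heads are needed. After $k\ge1$ differences, $k+1$ heads are asymptotically lossless as $N,p\to\infty$. With $k$ heads, the floor (2) tends to one for bounded $\nu$. Appendices B and C give the proof.

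### 3.3 From a Relative Floor to Total Loss

The floor (2) is relative, and the absolute loss in the level model is small. The absolute loss can also be total, because a distant target may depend on a feature that is faint within the window.

**Theorem 3 (One head short).** *For every $m\ge1$ and $\delta>0$ there is $n_0$ with the following property. For every $L\ge n_0^2$ there are a horizon $H$ and a stable Gaussian state-space model, with $m+3$ states and $\operatorname{Var}X_t=1$, such that for every factorization $L=Np$ with $N,p\ge n_0$:*

*(a) the target is nearly rank one: $\sum_{k\ge2}\sigma_k(B_p^\circ)^2\le\delta\|B_p^\circ\|_{\mathrm F}^2$;*

*(b) $m$ heads barely improve on forecasting zero: $R_0+A_m(p)\ge1-\delta$;*

*(c) $m+1$ heads forecast almost perfectly: $R_0+A_{m+1}(p)\le\delta$.*

One system works for all these patch lengths, so tuning $p$ among them does not help. Appendix D gives the proof.

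### 3.4 The Opposite Effect of Spectral Peaks

Singular values can also greatly overstate the loss.

**Proposition 4 (Seasonal modes can share heads).** *Let $X$ be white noise of variance $R>0$ plus $\sum_{k=1}^{r/2}(\alpha_k\cos\theta_kt+\gamma_k\sin\theta_kt)$. The frequencies $\theta_k\in(0,\pi)$ are fixed and distinct. The amplitudes are centered and independent of each other and of the noise, with $\operatorname{Var}\alpha_k=\operatorname{Var}\gamma_k=v_k>0$. Let $N,p\to\infty$ with $N|e^{ip\theta}-e^{ip\theta'}|\to\infty$ for all distinct $\theta,\theta'\in\{\pm\theta_k\}$. Then, for any horizon and $1\le m\le r$,*

$$\frac{\sigma_r(B_p^\circ)}{\sigma_1(B_p^\circ)}\to1,\qquad L\,A_m(p)\to R\,\frac{r(r-m)}m.$$

Here the operator-norm floor tends to its maximum for every $m<r$, although one head already retains all but $O(1/L)$ of the predictable variance.

## 4 CHOOSING PATCH LENGTH UNDER LOCKING

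Consider sequences with $N\to\infty$ and $p\ge n_0$, and call one *lossless* if $\operatorname{eff}_m(p)\to1$. The estimation penalty of Chen et al. is proportional to $m(N+p-m)$ and is smallest at $p=\sqrt L$. Theorem 2 immediately shows when this choice is lossless.

**Corollary 5 (Balanced patches).** *Under the conditions of Theorem 2:*

1. *If $\kappa<m-\frac14$, then $p\asymp\sqrt L$ is lossless.*
2. *If $m-\frac14\le\kappa<m$, the lossless patch lengths are those with $p=o(L^{2(m-\kappa)})$, and all of them are $o(\sqrt L)$.*
3. *If $\kappa\ge m$, no such sequence is lossless.*

For example, differencing a fractionally integrated series with memory $d\in(0,\frac12)$ gives $\kappa=1-d$. One head is then lossless exactly when $p=o(L^{2d})$, so balanced patches require $d>\frac14$.

Overlap can take the place of additional heads.

**Corollary 6 (Overlapping patches).** *Suppose patches have length $kp$ and start every $p$ observations. Then the efficiency of $m$ heads obeys Theorem 2 with $km$ in place of $m$ throughout.*

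With half-overlapping patches, as used by Nie et al. (2023), one head is therefore lossless for once-differenced noise.

## 5 NONLINEAR DECODING AND SCOPE

For Gaussian data, Proposition 8 of Chen et al. shows that a decoder applied to a shared linear patch encoding of width $m$ has risk at least $R_0+A_m(p)$. Theorem 3(b) therefore holds for networks of any depth that receive only such an encoding. A content-dependent softmax head with a constant query and a linear scalar readout uses two linear functions of each patch. Applying the theorem with $2m$ covers $m$ heads of that kind.

Our results concern population risk and do not address training. Locking requires an ill-conditioned covariance. In Theorem 3 the system depends on $L$, and the horizon is of order $L^{m+3/2}$. Theorem 2 leaves the single value $\kappa=m-\frac12$ open.

## 6 CONCLUSION

The singular values of the coefficient matrix do not determine how many heads a forecast needs. Under a spectral zero, a nearly rank-one target can require arbitrarily many heads, and the last of them can carry all of the forecast skill. Under spectral peaks, one head can serve a target with many equal singular values. Patch length, overlap and head count should therefore be chosen with the noise spectrum in view, particularly after differencing.

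---

# Supplementary Materials

## A GUIDE AND NOTATION

Appendix B proves the lower bound for all $m$-head forecasts. Appendix C constructs matching forecasts and proves Theorem 2 and Corollary 6. Appendix D proves Theorem 3, and Appendix E proves the two propositions.

Vectors are extended by zero to $\mathbb Z$, and $\Delta y(s)=y(s+1)-y(s)$. Constants $c,C$ depend only on $m$ and $f$ and may change between lines. In Appendix C, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in $p$.

We use one external result. By Adenstedt (1974), for every density (1) there is $c_f\in(0,\infty)$ such that

$$V(L)\sim c_fL^{-2\kappa-1}\qquad(L\to\infty).\tag{3}$$

For $b\in\mathbb R^L$ we have $|\hat b|^2\le L\|b\|_2^2$. The interval $|\omega|\le\pi/(2L)$ therefore carries at most half of $\int|\hat b|^2$. Since $f\ge cL^{-2\kappa}$ elsewhere,

$$\|b\|_1^2\le L\|b\|_2^2\le CL^{2\kappa+1}\|b\|_f^2.\tag{4}$$

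Split $\|b\|_f^2=E_{\rm lo}(b)+E_{\rm hi}(b)$ into the contributions of $|\omega|\le\pi/p$ and $\pi/p<|\omega|\le\pi$. For $\xi\in(-\pi,\pi]$, define the aliases

$$\omega_l=(\xi+2\pi l)/p,$$

where $l$ always ranges over the integers in $(-p/2,p/2]$. As $\xi$ and $l$ vary, these points cover the circle once. For $l\ne0$ we have $|1-e^{i\omega_l}|\asymp|l|/p$. Hence

$$\|b\|_2^2=\frac1{2\pi p}\int_{-\pi}^\pi\sum_l|\hat b(\omega_l)|^2d\xi,\qquad E_{\rm hi}(b)\asymp p^{-2\kappa-1}\int_{-\pi}^\pi\sum_{l\ne0}|l|^{2\kappa}|\hat b(\omega_l)|^2d\xi.\tag{5}$$

## B THE LOWER BOUND

Throughout this section, $\kappa>m-\frac12$.

### B.1 Nearly pure waves are linearly independent

**Lemma 7.** *There are constants $c_0\in(0,1)$ and $p_0$ with the following property. Let $p\ge p_0$ and $0<h\le1$, and put*

$$\epsilon=c_0\min\{h^{m-1},\,h^mp^{\kappa-m+1/2}\}.$$

*Let $\xi_0,\dots,\xi_m\in(-\pi,\pi]$ satisfy $|e^{i\xi_a}-e^{i\xi_{a'}}|\ge h$ for $a\ne a'$. Let $y_a(s)=e^{i\xi_as/p}+r_a(s)$, where*

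$$r_a(s)=\sum_{l\ne0}\rho_{a,l}e^{i(\xi_a+2\pi l)s/p},\qquad\sum_{l\ne0}|l|^{2\kappa}|\rho_{a,l}|^2\le\epsilon^2.$$

*Then $y_0,\dots,y_m$ are linearly independent on $\{0,\dots,p-1\}$.*

*Proof.* The formulas define $y_a$ on all of $\mathbb Z$, with $y_a(s+p)=e^{i\xi_a}y_a(s)$. Put $D=p\Delta$ and $K=\lceil\kappa\rceil\ge m$.

The operator $D$ multiplies $e^{i\xi_as/p}$ by $z_a=p(e^{i\xi_a/p}-1)$, and $|z_a|\le\pi$. Because $|w^p-1|\le p|w-1|$ for $|w|=1$, we have $|z_a-z_{a'}|\ge h$. On the $l$th term of $r_a$, the multiplier has modulus at most $3\pi|l|$. Cauchy–Schwarz and $2\kappa-2(m-1)>1$ then give, for all $s$,

$$|D^jr_a(s)|\le C\epsilon\quad(0\le j<m),\qquad|D^Kr_a(s)|\le C\epsilon p^{K-\kappa+1/2}.\tag{6}$$

Suppose that $F=\sum_a\lambda_ay_a$ vanishes on $\{0,\dots,p-1\}$, with $\max_a|\lambda_a|=1$. Let $G(s)=\sum_a\lambda_ae^{i\xi_as/p}$.

*Step 1: the smooth part is small.* For $j<m$ and $0\le s\le p-m$ we have $D^jF(s)=0$, so $|D^jG(s)|\le C\epsilon$ by (6).

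Let $\mathbf G=(G,DG,\dots,D^mG)^\top$. Since $\prod_a(D-z_a)G=0$, we have $D\mathbf G=T\mathbf G$ for a companion matrix with $\|T\|\le C$. Thus $\mathbf G(s)=(I+T/p)^s\mathbf G(0)$. For $0\le s\le p$, the binomial expansion gives

$$\|\mathbf G(s)-\mathbf G(0)-(s/p)T\mathbf G(0)\|\le C(s/p)^2\|\mathbf G(0)\|.$$

The coordinate $D^{m-1}G$ of this inequality bounds $|D^mG(0)|$. The other coordinates of $\mathbf G(0)$ are already at most $C\epsilon$. Hence, for $1\le s\le p-m$,

$$\|\mathbf G(0)\|\le C\epsilon\,p/s+C(s/p)\|\mathbf G(0)\|.$$

Take $s=\lfloor\vartheta p\rfloor$ for a small constant $\vartheta>0$, which is admissible when $p_0$ is large. This gives $\|\mathbf G(0)\|\le C\epsilon$. Since $D^K\mathbf G(s)=T^K(I+T/p)^s\mathbf G(0)$, we obtain $|D^KG(s)|\le C\epsilon$ for $0\le s\le2p$.

*Step 2: crossing the patch boundary.* Step 1 and (6) give

$$|\Delta^KF(s)|\le C\epsilon p^{1/2-\kappa}\qquad(0\le s\le2p).$$

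Also $F(p-K)=\dots=F(p-1)=0$. Each later value of $F$ is a $K$th difference plus a fixed combination of the preceding $K$ values. By induction, $|F(p+s)|\le C\epsilon p^{1/2-\kappa}$ for $0\le s<m$. Consequently

$$|D^jF(p)|\le C\epsilon p^{m-1/2-\kappa}\le Cc_0h^m\qquad(0\le j<m).\tag{7}$$

*Step 3: isolating one wave.* Relabel so that $|\lambda_0|$ is smallest, and put $\lambda_a'=\lambda_a(e^{i\xi_a}-e^{i\xi_0})$. Then relabel $1,\dots,m$ so that $|\lambda_m'|$ is largest. It follows that $|\lambda_m'|\ge h$.

Let $P(z)=\prod_{a=1}^{m-1}(z-z_a)$, so that $|P(z_m)|\ge h^{m-1}$. The relation $y_a(s+p)=e^{i\xi_a}y_a(s)$ gives

$$P(D)F(p)-e^{i\xi_0}P(D)F(0)=\sum_{a=1}^m\lambda_a'\{P(z_a)+P(D)r_a(0)\}.$$

By (6), the right side has modulus at least $|\lambda_m'|(h^{m-1}-C\epsilon)$, which is at least $h^m/2$ when $c_0$ is small. On the left, $P(D)F(0)=0$, and (7) bounds the remaining term by $Cc_0h^m$. The constants $C$ do not depend on $c_0$, so a sufficiently small $c_0$ gives a contradiction. ∎

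### B.2 Every low-rank forecast admits high-frequency noise

**Lemma 8.** *For $p\ge p_0$ and every $b\in\mathcal M_m(p)$,*

$$E_{\rm hi}(b)\ge c\,\Lambda L^{-2\kappa}\|b\|_2^2.$$

*Proof.* Take $h=1/(mN)$ and $\epsilon$ as in Lemma 7. Let $\Omega$ be the set of $\xi$ for which

$$\sum_{l\ne0}|l|^{2\kappa}|\hat b(\omega_l)|^2<\epsilon^2|\hat b(\omega_0)|^2.$$

For $0\le s<p$, discrete Fourier inversion gives

$$\sum_l\hat b(\omega_l)e^{i\omega_ls}=p\sum_je^{-ij\xi}b_{jp+s}.$$

As a vector in $s$, the right side lies in the complex row space of $B_p$, which has dimension at most $m$. For $\xi\in\Omega$, dividing by $\hat b(\omega_0)$ gives a vector of the form in Lemma 7. Hence $\Omega$ cannot contain $m+1$ points whose images on the unit circle are pairwise at distance at least $h$.

It follows that $\Omega$ is covered by $m$ arcs of length $\pi h$, so its measure is at most $\pi/N$. In the first identity of (5), the terms with $l=0$ and $\xi\in\Omega$ therefore contribute at most

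$$\frac1{2\pi p}\cdot\frac\pi N\cdot L\|b\|_2^2=\frac12\|b\|_2^2.$$

At each $\xi$, the remaining terms total at most $2\epsilon^{-2}\sum_{l\ne0}|l|^{2\kappa}|\hat b(\omega_l)|^2$. The second relation of (5) now gives $\|b\|_2^2\le C\epsilon^{-2}p^{2\kappa}E_{\rm hi}(b)$. Finally,

$$\epsilon^2p^{-2\kappa}\asymp\min\{N^{2-2m}p^{-2\kappa},\,pL^{-2m}\}=\Lambda L^{-2\kappa}.\qquad∎$$

## C MATCHING CONSTRUCTIONS AND THE LOCKING LAW

### C.1 Splines and ripples

**Lemma 9.** *Let $\kappa\ne m-\frac12$ and $0<\eta\le\frac14$, and fix an integer $q>\max\{\kappa,m\}+1$. For $p\ge q$ and all sufficiently large $N$, there is $b\in\mathcal M_m(p)$ with $\sum_\ell b_\ell=1$ and*

$$\|b\|_f^2/V(L)\le(1-2\eta)^{-2\kappa-1}+C_\eta\Lambda+o(1).$$

*It has the form $b_\ell=\sum_{j=0}^{N-m}u_jw_{\ell-jp}$, with $w$ supported in $[0,mp)$.*

*Proof.* Any vector of this form lies in $\mathcal M_m(p)$, because each of its patches is a combination of the $m$ patches of $w$.

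Let $\beta_n$ be the uniform probability vector on $\{0,\dots,n-1\}$. For $t\ge q$, let $\phi_t$ be the $q$-fold convolution of $\beta_{\lfloor t/q\rfloor}$, which is supported in $[0,t)$. Summing geometric series gives

$$|\hat\phi_t(\omega)|\le\min\{1,\,C(t|1-e^{i\omega}|)^{-q}\},\qquad|\hat\beta_p(\omega_l)|\le C|\xi|/|l|\quad(l\ne0).\tag{8}$$

*Step 1: weights across patches.* Let $a^*$ attain $V(L')$, where $L'=\lfloor(1-2\eta)L\rfloor$. By (3) and (4), $\|a^*\|_1\le C$. Put $a=a^**\phi_{\eta L}$ and $u_j=p\,a_{jp}$. Then $\|a\|_f^2\le V(L')$, and $u$ is supported in $[0,N-m]$ once $\eta N\ge m$.

Since $\hat u(\xi)=\sum_l\hat a(\omega_l)$, the bounds (8) give

$$|\hat u(\xi)-\hat a(\omega_0)|\le C_\eta N^{-q},\qquad|\hat u(\xi)|\le C_\eta(1+N|\xi|)^{-q}.\tag{9}$$

Let $w$ be any probability vector on $[0,mp)$, and define $b$ as in the statement. Then $\hat b(\omega_l)=\hat u(\xi)\hat w(\omega_l)$ and $|\hat w|\le1$. By (9), $\sum_\ell b_\ell=1+o(1)$ and

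$$E_{\rm lo}(b)^{1/2}\le V(L')^{1/2}+C_\eta N^{-q}p^{-\kappa-1/2}.$$

By (3), this gives $E_{\rm lo}(b)/V(L)\le(1-2\eta)^{-2\kappa-1}+o(1)$.

*Step 2: weights within patches.* Suppose that $\sum_{l\ne0}|l|^{2\kappa}|\hat w(\omega_l)|^2\le W|\xi|^{2k}$ for some $0\le k\le m$. Then (5) and (9) give

$$E_{\rm hi}(b)\le C_\eta Wp^{-2\kappa-1}N^{-2k-1}\le C_\eta WN^{2(\kappa-k)}V(L).$$

By (8), two choices of $w$ are available.

- *The spline $w=\beta_p^{*m}$.* Here $k=m$ and $W=C\sum_{1\le l\le p/2}l^{2(\kappa-m)}$. Thus $E_{\rm hi}(b)/V(L)$ is at most $C_\eta pL^{2(\kappa-m)}$ if $\kappa>m-\frac12$, and at most $C_\eta/N$ if $\kappa<m-\frac12$.
- *The ripple $w=\beta_p^{*(m-1)}*\phi_p$.* Here $k=m-1$ and $W=C$. Thus $E_{\rm hi}(b)/V(L)\le C_\eta N^{2(\kappa-m+1)}$.

Take the better choice and rescale $u$ so that $\sum_\ell b_\ell=1$. ∎

### C.2 Proof of Theorem 2

We first show that, for $p$ and $N$ large,

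$$1/\operatorname{eff}_m(p)\ge1+c\Lambda-o(1).\tag{10}$$

If $\kappa<m-\frac12$, then $\Lambda\le pL^{2(\kappa-m)}\le1/N$, and (10) follows from $\operatorname{eff}_m(p)\le1$.

Let $\kappa>m-\frac12$, and take $b\in\mathcal M_m(p)$ with $\sum_\ell b_\ell=1$. Then $\|b\|_2^2\ge1/L$, so Lemma 8 and (3) give $E_{\rm hi}(b)\ge c\Lambda V(L)$.

Put $n=\lceil L/\sqrt N\rceil$. For $\pi/p\le|\omega|\le\pi$ we have $|\hat\beta_n(\omega)|\le p/n\le N^{-1/2}$. The vector $b*\beta_n$ has unit sum and length at most $L+n$, so

$$V(L+n)\le E_{\rm lo}(b)+E_{\rm hi}(b)/N.$$

Hence $\|b\|_f^2\ge V(L+n)+E_{\rm hi}(b)/2$. By (3), $V(L+n)/V(L)=1-o(1)$, which proves (10).

Inequality (10) and Lemma 9 with $\eta=\frac14$ give the two-sided bound. In particular, efficiency tends to zero exactly when $\Lambda\to\infty$. If $\Lambda\to0$, Lemma 9 with arbitrarily small $\eta$ shows that efficiency tends to one. The converse follows from (10).

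It remains to replace $\Lambda$ by $pL^{2(\kappa-m)}$ in these two criteria. For $\kappa<m-\frac12$, both quantities tend to zero. For $\kappa>m-\frac12$, the other term $N^{2(\kappa-m+1)}$ tends to infinity, so it affects neither criterion. ∎

### C.3 Proof of Corollary 6

With overlapping patches, the available coefficients are

$$b_\ell=\sum_{a=0}^{m-1}\sum_{j=0}^{N-k}u_{a,j}\,v_a(\ell-jp),\qquad v_a\in\mathbb R^{kp}.$$

Each row of $B_p$ is a combination of the $km$ length-$p$ pieces of the vectors $v_a$. The class is therefore contained in $\mathcal M_{km}(p)$, and (10) applies with $km$ heads.

Conversely, take $u$ and $w$ from Lemma 9 with $km$ heads. Cut $w$ into consecutive pieces $v_0,\dots,v_{m-1}$ of length $kp$, and set $u_{a,j}=u_{j-ak}$. This represents the same forecast with $m$ heads on overlapping patches. Both bounds used in the proof of Theorem 2 thus carry over. ∎

## D TOTAL LOSS IN A STATE-SPACE MODEL

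*Proof of Theorem 3.* Fix distinct $a_1,\dots,a_{m+1}\in(0,\frac12)$. Let $U$ be the unit-variance Gaussian process with transfer function proportional to $(1-z)^m/\prod_i(1-a_iz)$. By partial fractions, $U$ is a sum of $m+1$ first-order autoregressive states. Its density has the form (1) with $\kappa=m$.

We choose a small $\zeta>0$ and a large $M$, depending only on $m$ and $\delta$, and then choose $n_0$ large. For $L\ge n_0^2$, put

$$H=\Big\lceil\frac{\pi L^{m+3/2}}{2\zeta\sqrt M}\Big\rceil,\qquad\theta=\frac\pi{2H}.$$

Then $M/4\le\theta^2L^{2m+3}/\zeta^2\le M$, and $\theta L$ is uniformly small when $n_0$ is large.

First consider $X_t=\alpha\cos\theta t+\gamma\sin\theta t+\zeta U_t$, where $\alpha$ and $\gamma$ are standard normal and $\alpha,\gamma,U$ are independent. From the origin $t=0$, the target is $X_H=\gamma+\zeta U_H$. The root mean squared error of $b$ therefore differs by at most $\zeta$ from $\mathcal E(b)^{1/2}$, where

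$$\mathcal E(b)=\mathbb E(\gamma-b^\top x_0)^2=\mathsf c(b)^2+\{1+\mathsf s(b)\}^2+\zeta^2\|b\|_f^2.$$

Here $\mathsf c(b)=\sum_\ell b_\ell\cos\theta\ell$ and $\mathsf s(b)=\sum_\ell b_\ell\sin\theta\ell$. By Cauchy–Schwarz,

$$\mathsf s(b)^2\le\theta^2L^3\|b\|_2^2\le M\zeta^2L^{-2m}\|b\|_2^2.\tag{11}$$

*Step 1: $m$ heads.* Since $\kappa=m$, we have $\Lambda=\min\{p,N^2\}\ge n_0$. For $b\in\mathcal M_m(p)$, Lemma 8 and (11) give $\zeta^2\|b\|_f^2\ge k\,\mathsf s(b)^2$ with $k=cn_0/M$. Hence

$$\mathcal E(b)\ge\min_x\{(1+x)^2+kx^2\}=\frac k{1+k}.$$

This is arbitrarily close to one when $n_0$ is large.

*Step 2: $m+1$ heads.* Apply Theorem 2 with $m+1$ heads to the window $L_1=p\lfloor N/2\rfloor$. Together with (3) and (4), it gives $a\in\mathbb R^{L_1}$ whose reshape has rank at most $m+1$, with

$$\sum_\ell a_\ell=1,\qquad\|a\|_f^2\le CL^{-2m-1},\qquad\|a\|_1\le C.$$

Put $b_\ell=(a_\ell-a_{\ell-L_1})/(\theta L_1)$. The shift is a multiple of $p$, so $b\in\mathcal M_{m+1}(p)$. Moreover $\sum_\ell b_\ell=0$, $\theta\sum_\ell\ell b_\ell=-1$ and $\|b\|_1\le C/(\theta L)$.

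Taylor expansion gives $|\mathsf c(b)|\le C\theta L$ and $|1+\mathsf s(b)|\le C(\theta L)^2$. Also $\zeta^2\|b\|_f^2\le C/M$. Therefore

$$\mathcal E(b)\le C(\theta L)^2+C/M,$$

which is arbitrarily small when $M$ and then $n_0$ are large.

*Step 3: singular values.* By Step 2 and the optimality of $b^\circ$, we may assume $\mathcal E(b^\circ)\le\frac14$. Then $\zeta^2\|b^\circ\|_f^2\le\frac14\le\mathsf s(b^\circ)^2$, and (11) gives $\|b^\circ\|_f^2\le ML^{-2m}\|b^\circ\|_2^2$.

Jensen's inequality, for the probability density proportional to $|\hat b^\circ|^2$, yields

$$\|\Delta b^\circ\|_2^2\le(CM)^{1/m}L^{-2}\|b^\circ\|_2^2.$$

Replacing each row of $B_p^\circ$ by its mean gives a matrix of rank at most one, with squared error at most $p^2\|\Delta b^\circ\|_2^2$. Hence

$$\sum_{k\ge2}\sigma_k(B_p^\circ)^2\le(CM)^{1/m}N^{-2}\|B_p^\circ\|_{\mathrm F}^2.$$

*Step 4: a stable realization.* The variance of $X_t$ is $1+\zeta^2$. By Steps 1–3, the parameters can be chosen so that (a)–(c) hold strictly after rescaling to unit variance.

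Replace the sinusoid by the first coordinate of a two-dimensional state with transition $\varrho\,\mathrm{Rot}(\theta)$ and noise covariance $(1-\varrho^2)I$. Add independent Gaussian measurement noise of variance $R$, and rescale again. The result is a stable model with $m+3$ states.

As $\varrho\uparrow1$ and $R\downarrow0$, the covariance of $(x_0,X_H)$ converges to the one used above, in which $\Gamma\succ0$. The quantities $b^\circ$, $R_0$, $A_m(p)$ and $A_{m+1}(p)$ are continuous there. Since $L$ has finitely many divisors, (a)–(c) persist for some $\varrho<1$ and $R>0$. ∎

## E THE TWO EXPLICIT EXAMPLES

### E.1 Proof of Proposition 1

Normalize the noise so that $\|b\|_f^2=\|\Delta b\|_2^2$. For $w\in\mathbb R^n$, summation by parts against the parabola $(i+1)(n-i)$ and Cauchy–Schwarz give

$$\Big(\sum_iw_i\Big)^2\le k_n\|\Delta w\|_2^2,\qquad k_n=\frac{n(n+1)(n+2)}{12},$$

with equality for the parabola. Thus $V(L)=1/k_L$.

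For $p=1$, both sides of the proposition equal one. Let $p\ge2$ and $b_{jp+s}=u_jv_s$. Then

$$\|\Delta b\|_2^2=\|u\|_2^2\Big\{v_0^2+v_{p-1}^2+\sum_{s=0}^{p-2}(v_{s+1}-v_s)^2\Big\}-2v_0v_{p-1}\sum_ju_ju_{j+1}.$$

This expression is convex in $v$ and invariant under reversing $v$. Averaging $v$ with its reversal preserves $\sum_\ell b_\ell$, so we may assume $v_0=v_{p-1}=a$. With $w=(v_s-a)_{1\le s\le p-2}$,

$$\|\Delta b\|_2^2=\|u\|_2^2\|\Delta w\|_2^2+a^2\|\Delta u\|_2^2,\qquad\sum_\ell b_\ell=\Big(\sum_ju_j\Big)\Big(\sum_sw_s+pa\Big).$$

Using also $(\sum_ju_j)^2\le N\|u\|_2^2$, we obtain

$$\Big|\sum_\ell b_\ell\Big|\le\sqrt{Nk_{p-2}}\,\|u\|_2\|\Delta w\|_2+p\sqrt{k_N}\,|a|\,\|\Delta u\|_2\le(Nk_{p-2}+p^2k_N)^{1/2}\|\Delta b\|_2.$$

Hence $\operatorname{eff}_1(p)\le(Nk_{p-2}+p^2k_N)/k_L$, which is the stated bound. ∎

### E.2 Proof of Proposition 4

The risk of $b$ is

$$R+R\|b\|_2^2+\sum_{k=1}^{r/2}v_k|\hat b(\theta_k)-e^{i\theta_kH}|^2.$$

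Extend the frequencies by $\theta_{r+1-a}=-\theta_a$. Define $\Phi\in\mathbb C^{N\times r}$ and $\Psi\in\mathbb C^{p\times r}$ by

$$\Phi_{ja}=N^{-1/2}e^{-i\theta_a(H+jp)},\qquad\Psi_{sa}=p^{-1/2}e^{-i\theta_as}.$$

The hypotheses give $\Phi^*\Phi\to I$ and $\Psi^*\Psi\to I$. The matrix $\Theta=\sqrt L\,\Phi^\top B_p\Psi$ has diagonal entries $e^{-i\theta_aH}\hat b(\theta_a)$.

If the risk is $R+O(1/L)$, these diagonal entries tend to one. Therefore

$$(1+o(1))L\|b\|_2^2\ge\|\Theta\|_{\mathrm F}^2\ge\frac{|\operatorname{tr}\Theta|^2}{\operatorname{rank}\Theta}=\frac{r^2+o(1)}{\operatorname{rank}\Theta}.$$

The rank is at most $m$ on $\mathcal M_m(p)$, and at most $r$ without any restriction.

To attain this bound, take

$$\Theta_{aa'}=\frac1m\sum_{h=0}^{m-1}e^{2\pi ih(a-a')/r},\qquad B_p=L^{-1/2}(\Phi^\top)^+\,\Theta\,\Psi^+,$$

where $+$ denotes the pseudoinverse. This $\Theta$ has unit diagonal and equals $r/m$ times an orthogonal projection of rank $m$. Complex conjugation acts on $\Phi$, $\Psi$ and $\Theta$ by reversing the frequency indices, so $B_p$ is real. Its risk is $R+R\{r^2/m+o(1)\}/L$.

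This is therefore the minimum risk with $m$ heads, and the case $m=r$ gives $R_0$. Subtracting proves the limit for $LA_m(p)$.

For $m=r$ we have $\Theta=I$, so $B_p$ has $r$ nonzero singular values, each equal to $(1+o(1))L^{-1/2}$. Since $\Gamma\succeq RI$,

$$R\|B_p-B_p^\circ\|_{\mathrm F}^2\le\|b-b^\circ\|_\Gamma^2=o(1/L).$$

Weyl's inequality gives $\sigma_r(B_p^\circ)/\sigma_1(B_p^\circ)\to1$. ∎
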